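\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\def\R{\mathbb{R}}
\def\B{\mathcal{B}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Rest and Tonic Firing under Rapidly Oscillating Membrane Capacitance in the Hodgkin--Huxley and Traub--Miles Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fast periodic oscillations of the membrane capacitance are known to leave a FitzHugh--Nagumo neuron with a stable rest state, yet they are a proposed mechanism of excitation by ultrasound. We study them in two four-dimensional conductance-based models with their standard ionic parameters, and obtain opposite answers. Let $C_*$ be the harmonic mean of the capacitance $C$. (a) The Hodgkin--Huxley model keeps a locally stable rest state at high frequency for every waveform with $C\geq C_*/3$. Its averaged system then has exactly one equilibrium, and this can fail for deeper waveforms. (b) For the Traub--Miles model, with $|C_*/C-1|\leq 1/7$ and $6/7\leq C_*\leq1$, we give a scalar condition on the waveform under which a resting neuron fires forever at every sufficiently high frequency. The condition is sharp: when it is strictly violated, a silent periodic solution exists. It holds for every such waveform whose root mean square modulation is at least $10\%$. No separation of time scales between the voltage and the gates is assumed.
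\end{abstract}

\noindent{\bf AMS subject classifications 2020:} 37N25, 34C29, 92C20.

\section{Introduction}

Deforming a cell membrane changes its capacitance. Since the stored charge cannot change instantly, the voltage changes too, and a neuron can in principle be stimulated without injecting current. Courdurier, Medina and Paduro \cite{CMP} analyzed this mechanism in the FitzHugh--Nagumo (FHN) model. One of their conclusions is that the variations must not be too frequent: a stable rest state survives any periodic capacitance of short enough period \cite[Theorem 5]{CMP}. They left open the extension of that theorem to the Hodgkin--Huxley (HH) model, where the averaged equations have no closed form, and expected it to hold under suitable assumptions \cite[Section 1.3]{CMP}.

We consider conductance-based neurons of the form
\begin{equation}\label{model}
\left\{\begin{array}{rl}
\frac{d}{dt}\big(C(t/\tau)V\big)&=-I(V,m,h,n),\\[2pt]
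\frac{dz}{dt}&=\alpha_z(V)(1-z)-\beta_z(V)z,\qquad z=m,h,n,
\end{array}\right.
\end{equation}
where $\tau>0$ is a short period and
\[I(V,m,h,n)=g_{Na}m^3h(V-50)+g_Kn^4(V-E_K)+g_L(V-E_L).\]
We treat the HH model of the squid axon \cite{HH} and the Traub--Miles (TM) model of a pyramidal cell \cite{TM,EK}. Their rates and constants are listed in Appendix \ref{app}. We show that (i) the theorem of \cite{CMP} extends to HH for waveforms of arbitrary shape and bounded depth, and (ii) it fails for TM, where arbitrarily fast oscillations of modest amplitude produce an infinite train of action potentials.

\subsection{Biological motivation}

In the intramembrane cavitation model of Plaksin, Shoham and Kimmel \cite{PSK}, ultrasound makes the capacitance oscillate at hundreds of kilohertz, far faster than any gate. Their simulations of a cortical neuron nevertheless show repeated firing. Lemaire et al.\ \cite{Lem} made such simulations efficient by using the charge as a variable and averaging the rates over one cycle. Recent studies along these lines are also computational \cite{PRS,Pin}. There is thus a gap between the theorem, which predicts silence at high frequency, and the simulations that motivated it. Our results show that both behaviors occur, for the same capacitance, depending on the neuron model.

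\begin{definition}[Waveforms]
A waveform is a $1$-periodic, piecewise continuous function $C$, bounded above and below by positive constants. With $\av{\cdot}$ denoting the mean over a period, we set
\[C_*=\av{1/C}^{-1},\qquad \xi=C_*/C,\qquad \sigma=\av{(\xi-1)^2}^{1/2}.\]
\end{definition}

\subsection{Main results}

The scaled charge $U=C(t/\tau)V/C_*$ is continuous, and $V=\xi(t/\tau)U$ has the same sign as $U$. We write $X=(U,m,h,n)\in\R\times[0,1]^3$ for the state. An action potential is an excursion to $V>0$. Because $\av{\xi}=1$ and $I$ is affine in $V$, the average of \eqref{model} is
\begin{equation}\label{avg}
C_*\dot U=-I(U,m,h,n),\qquad \dot z=a_z(U)(1-z)-b_z(U)z,
\end{equation}
where $a_z(U)=\av{\alpha_z(\xi U)}$ and $b_z(U)=\av{\beta_z(\xi U)}$. Put $\lambda_z=a_z+b_z$ and $z_\infty=a_z/\lambda_z$. The equilibria of \eqref{avg} correspond to the zeros of the steady current
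\[\bar I(U)=I\big(U,m_\infty(U),h_\infty(U),n_\infty(U)\big).\]

\begin{theorem}[The HH neuron keeps its rest state]\label{thmHH}
Consider the HH model and any waveform with $C\geq C_*/3$. Then \eqref{avg} has exactly one equilibrium $X_*$. It is exponentially stable, and $E_K<U_*<E_L$. Moreover, there are $K,\hat\delta>0$ such that for each $\delta\in(0,\hat\delta)$ and all sufficiently small $\tau$, the solutions of \eqref{model} satisfy
\[|X(0)-X_*|\leq\delta\quad\Longrightarrow\quad |X(t)-X_*|\leq K\delta\ \text{ and }\ V(t)<0\quad\text{for all }t\geq0.\]
\end{theorem}

The size of $C_*$ is unrestricted. The hypothesis covers every waveform with $\sup C\leq3\inf C$. It also covers every two-valued waveform, however deep, that spends at least a third of the period at its lower value. Some bound on the depth is needed.

\begin{proposition}\label{propdeep}
There are two-valued waveforms for which the averaged HH system has at least three equilibria, one of which is not exponentially stable.
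\end{proposition}

For the TM model we assume
\begin{equation}\label{class}
\tfrac67\leq\xi\leq\tfrac87,\qquad \tfrac67\leq C_*\leq1 .
\end{equation}
Define $U_\theta$ by $m_\infty(U_\theta)=1/7$. It lies in $(-56.5,-54)$. With $c_h=0.77\cdot0.06$ and $c_n=0.76\cdot\frac7{60}$, let $\B$ be the set of subthreshold states
\[m\leq\tfrac17,\qquad -100\leq U\leq-63+98m,\qquad h\geq0.77+c_h(\tfrac17-m),\qquad n\leq0.24-c_n(\tfrac17-m).\]
This set does not depend on the waveform. The unstimulated cell ($C\equiv1$) rests at $V_r\approx-66.6$ with $(m,h,n)\approx(0.016,0.995,0.040)$. Switching the stimulus on at fixed charge gives $U=V_r/C_*$, which is a state in $\B$.

\begin{theorem}[Sharp condition for tonic firing in the TM neuron]\label{thmTM}
Consider the TM model and a waveform satisfying \eqref{class}.
\begin{enumerate}[(a)]
\item Suppose $\max_{[-100,U_\theta]}\bar I<0$. Then there are $\hat\tau,T>0$ with the following property. For every $\tau\leq\hat\tau$ and every solution of \eqref{model} starting in $\B$, each interval $[t,t+T]$, $t\geq0$, contains a time with $V>0$ and a time with $U<-69$.
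\item Suppose $\max_{[-100,U_\theta]}\bar I>0$. Then for all sufficiently small $\tau$, system \eqref{model} has a $\tau$-periodic solution that stays in $\B$, and hence never fires.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Under \eqref{class}, case (a) holds whenever $\sigma\geq0.1$, and case (b) holds whenever $\sigma\leq0.04$.
\end{corollary}

For example, take $C(t)=6/(7-\cos2\pi t)$, which oscillates between $3/4$ and $1$, or the symmetric square wave with values $1$ and $4/5$. At every high enough frequency, either waveform makes a resting TM neuron fire forever, while the HH neuron keeps a stable rest state.

\subsection{Relation to earlier work, and scope}

The rigorous results closest to ours concern the planar FHN model. Besides \cite{CMP}, they include the study of onset spikes under high-frequency currents \cite{Cer}, and the work of Paduro, Chaillet and Sigalotti on temporal interference \cite{PCS}. The latter proves tonic spiking for slow recovery and a slow square envelope, and proves silence near a stable averaged equilibrium for a fast envelope. In HH-type equations, periodic solutions have been obtained by Hopf bifurcation \cite{Troy} and by singular perturbation \cite{Car}. We know of no earlier proof that a rapidly oscillating capacitance sustains firing in a conductance-based model.

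System \eqref{avg} is the reduction of \cite{Lem} for a prescribed capacitance, and averaging the charge equation is the strategy suggested in \cite{CMP}. The difficulty is that \eqref{avg} depends on the whole distribution of $\xi$. We control it through linear inequalities between the rates, which survive averaging; this is the classical method of moment bounds \cite{KS}. Stability is read from the membrane admittance \cite{Mau}. The nested boxes of Section \ref{secdown} adapt the idea of contracting rectangles \cite{RS}.

Theorem \ref{thmHH} is local, like its FHN counterpart, and does not exclude a spike when the stimulus is switched on. Theorem \ref{thmTM} does not decide the case $\max\bar I=0$, and we do not estimate $\hat\tau$. The capacitance is prescribed, whereas in \cite{PSK} it also depends on the charge.

\subsection{Organization of the paper}

Section \ref{secavg} collects the common tools. Section \ref{secHH} proves Theorem \ref{thmHH} and Proposition \ref{propdeep}. Section \ref{secTM} proves Theorem \ref{thmTM} and Corollary \ref{cor}.

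\section{The averaged equation for the electric charge}\label{secavg}

Both \eqref{model} and \eqref{avg} preserve $\R\times[0,1]^3$. Their solutions are global, since the equation for $U$ is affine with bounded coefficients.

\begin{lemma}[Averaging]\label{lemavg}
Given a compact set of initial states and $T>0$, there is $L$ such that, for small $\tau$, the solutions of \eqref{model} and \eqref{avg} that start from the same state at any time $t_0$ differ by at most $L\tau$ on $[t_0,t_0+T]$.
\end{lemma}
\begin{proof}
Write the systems as $\dot X=f(t/\tau,X)$ and $\dot Y=F(Y)$. The field $f$ is locally Lipschitz in $X$, uniformly in time, and $Y$ is Lipschitz in $t$. Hence the integral of $f(t/\tau,Y(t))-F(Y(t))$ is $O(\tau^2)$ over a period, and $O(\tau)$ over any subinterval of $[t_0,t_0+T]$. Gronwall's inequality concludes the proof.
\end{proof}

Throughout the proofs we abbreviate
\[a=a_m,\quad b=b_m,\quad y=a/b,\quad \kappa=\tfrac{d}{dU}\ln y,\quad g=g_{Na}m^3h,\quad k=g_Kn^4,\quad x=U-E_K,\quad \nu=\tfrac{n}{1-n}.\]
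The functions $a_m,a_n,b_h$ increase with $U$, and $b_m,b_n,a_h$ decrease.

Several rates involve $\phi(\zeta)=\zeta/(1-e^{-\zeta})$. Its second derivative is the convolution of the logistic density with itself. Hence $\phi$ is increasing and convex, $\phi''$ is even, $\phi,\phi',\phi''$ are log-concave, and $|\phi'''|\leq\phi''\leq1/6$. Also $(\ln\phi)'=1/\zeta-1/(e^\zeta-1)$ decreases from $1$ to $0$, and equals $1/2$ at the origin.

All numbers below are values of explicit elementary functions, and bounds are rounded in the safe direction. No differential equation is integrated numerically. A few inequalities $f>0$ are checked \emph{on the mesh}. This means that the minimum of $f$ over the even integers of the stated interval exceeds $\frac12\sup f''$, which bounds the error of linear interpolation.

\section{The HH neuron: Proof of Theorem \ref{thmHH}}\label{secHH}

\subsection{Inequalities between the rates}

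\begin{lemma}\label{lemHH}
Let $d=\beta_m-5\alpha_m+0.354V+20.3$. For $V\leq0$,
\begin{enumerate}[(i)]
\item $\alpha_n\geq0.1\alpha_m+(V+86.2)/600$;
\item $\beta_n\leq0.00253\beta_m-0.00092V+0.05546$;
\item $d\geq0$;
\item $\beta_m\geq10\alpha_m-0.61V-40.7$;
\item $\beta_h\geq0.235\alpha_m-0.0085$;
\item $|V|(\alpha_m'+y\beta_m/18)\leq0.9(1+d)+4y\beta_m$, provided $V\geq-231$ and $0\leq y\leq0.1$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (i)--(iv), the larger side minus the smaller is convex on some $(-\infty,V_0]$ and concave on $[V_0,0]$. For (i) this holds because $\phi''$ is even and unimodal. For (ii) it is a comparison of two exponentials. For (iii) and (iv), $\alpha_m''/\beta_m''$ is log-concave and the difference is concave at $0$. The convex parts have their minima near $-68,-70,-70,-82$, with values above $0.0002$, $0.0001$, $0.01$, $0.3$. The values at $0$ exceed $0.001$, $0.0002$, $0.03$, $0.06$.

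Item (v) is trivial for $V\leq-92$. On $[-92,0]$ it holds on the mesh, with minimum above $0.0006$ and $f''\leq0.001$.

For (vi) on $[-72,0]$, it suffices that $|V|\alpha_m'\leq0.9(1+d)$. This holds on the mesh, with minimum above $0.05$ and $f''\leq0.04$. For $V\leq-72$, log-concavity gives $|V|\alpha_m'\leq0.72$, so it suffices that $f=162d+(V+72)\beta_m\geq0$. On $[-190,-72]$, $f$ is convex, and its values at $-74,-73,-72$ are approximately $4.95$, $4.23$, $5.42$. So $f>0$ there. On $[-231,-190]$, the term $(V+234)\beta_m$ exceeds $10^5$ and the rest of $f$ exceeds $-10^4$.
\end{proof}

For $U\leq0$, put $\ell=6.958-0.354x$. Averaging (i)--(v) gives
\begin{gather}
a_n\geq0.1a+\frac{x+9.2}{600},\qquad b_n\leq0.1263-0.00092x+0.00253b,\label{hn}\\
b\geq5a+\ell,\qquad b\geq10a+6.27-0.61x,\qquad b_h\geq0.235a-0.0085.\label{hm}
\end{gather}
Since $\alpha_h$ and $\beta_n$ are concave powers of $\beta_m$, Jensen's inequality gives
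\begin{equation}\label{jensen}
a\geq\alpha_m(U),\quad b\geq\beta_m(U),\quad a_h\leq0.07(b/4)^{0.9},\quad b_n\leq0.125(b/4)^{0.225}.
\end{equation}

\subsection{Sodium feedback at an equilibrium}

Let $G=g+k+0.3$ be the total conductance, and let $J=3g(50-U)(1-m)\kappa$ be the gain of sodium activation. At an equilibrium,
\begin{equation}\label{eq}
Gx=6.7839+127g.
\end{equation}

\begin{proposition}\label{propJG}
If $\xi\leq3$, then every equilibrium satisfies $0<x<22.613$ and $J<G$.
\end{proposition}
\begin{proof}
Equation \eqref{eq} gives $x>0$. If $U\geq0$, then $n>0.9$ and $h<0.003$, which contradicts \eqref{eq}. So $0<x<77$.

\emph{Step 1: $x\geq13$.} By \eqref{hn}--\eqref{jensen} and the arithmetic-geometric mean inequality, $\nu^2\geq cy$ and $h\leq\eta/(\eta+y)$ whenever
\[c\leq\frac{256}{1500}(x+9.2)e^{-0.55(x-12)/18},\qquad \eta\geq\frac{0.0175\,e^{(x-12)/180}}{0.235-0.0085/\alpha_m(U)}.\]
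Therefore
\[\frac gk\leq R(y):=\frac{10}{3c^2}\cdot\frac{\eta y}{\eta+y}\cdot\frac{(1+\sqrt{cy})^4}{(1+y)^3}.\]
The last factor increases up to $\sqrt y=(\sqrt{9+8c}-3)/(2\sqrt c)$ and then decreases. On $[13,30]$, $[30,50]$, $[50,77]$ we may take $(c,\eta)=(3.67,0.0903)$, $(3.16,0.113)$, $(2.01,0.113)$. Indeed, the bound for $c$ is log-concave in $x$, and for $\eta$ one splits $[13,77]$ at $17,24,30$. This gives $g/k\leq0.209$, $0.295$, $0.445$, respectively. For $x\geq22.613$, equation \eqref{eq} requires $g/k\geq x/(127-x)$, which these bounds exclude.

Now let $13\leq x<22.613$. If $y\leq y_1\leq0.3$, then \eqref{eq} gives
\begin{equation}\label{boot}
k\leq\frac{6.784-0.3x}{x-R(y_1)(127-x)}
\end{equation}
when the denominator is positive. The right side decreases in $x$. A bound on $k=36n^4$ in turn bounds $y\leq\nu^2/3.67$. By \eqref{hm} and \eqref{jensen} we may start from $y_1=0.295$ if $x\geq19.6$, from $y_1=0.2$ if $14\leq x\leq19.6$, and from $y_1=0.164$ if $x\leq14$. One use of \eqref{boot} brings the first two cases to $y\leq0.164$. Iterating with $x=13$ gives $y\leq0.14$, $0.101$, $0.071$, and then $k\leq0.35$, so $\nu\leq0.458$.

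By \eqref{hn}, $0.1a+0.037\leq\nu(0.11434+0.00253a/y)$, and $a\geq0.2394$. Hence $y\leq0.0324$ and $g\leq0.0038$. Then \eqref{eq} gives $\nu\leq0.409$, and the same inequality gives $y\leq0.018$ and $g\leq0.0007$. Since $\kappa\leq3(\frac1{10}+\frac1{18})$, we obtain $J<0.12<G$.

\emph{Step 2: if $7\leq x\leq13$, then $g\leq0.046k$.} For $x\leq13$ we have $b\geq3.78$ and $a_h\leq0.007+0.01575b$. With \eqref{hm}, this gives $h\leq0.075/(y+0.065)$, so
\[g\leq\gamma(y):=\frac{9y^3}{(1+y)^3(y+0.065)}.\]
If $y\leq0.066$, then $g\leq0.0164$, while $k\geq0.2218+8.76g$ by \eqref{eq}, and the claim follows.

Otherwise $0.066<y<0.2$ and $b\geq\ell/(1-5y)$. The lower bound for $\nu=a_n/b_n$ given by \eqref{hn} increases with $b$ at fixed $y$. At $b=\ell/(1-5y)$ it is a decreasing linear-fractional function of $x$. Taking $x=13$ yields
\begin{equation}\label{nlow}
n\geq N(y):=\frac{0.037+0.0506y}{0.1574-0.5211y}.
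\end{equation}
The function $\gamma/(36N^4)$ is log-concave on $[0.066,0.2]$. Its maximum is attained near $y=0.091$ and is less than $0.0455$. This proves the claim.

By \eqref{eq}, it follows that
\begin{equation}\label{kup}
k\leq\frac{6.784-0.3x}{1.046x-5.842},\qquad 7\leq x\leq13.
\end{equation}
In particular, $y\leq0.1$ for all $x\leq13$. For $x\leq10$ this follows from \eqref{hm}. For $x\geq10$, \eqref{kup} gives $\nu\leq0.636$, whereas $y>0.1$ would give $\nu>0.66$ by \eqref{nlow}.

\emph{Step 3: $x\leq13$.} We have $|\xi U|\leq231$ and $|U|a\kappa=\av{|V|(\alpha_m'+y\beta_m/18)}$, where $V=\xi U$. Lemma \ref{lemHH}(vi) gives
\[|U|\kappa\leq\frac{0.9}{y}-0.5-\frac wa,\qquad w=0.9(\ell-1)>0.\]
Let $A=3x(127-x)/(77-x)$. By \eqref{eq},
\[x(J-G)\leq g(1-m)\big(A|U|\kappa-127\big)-6.7839 .\]
Also $g(1-m)\leq\gamma(y)/(1+y)\leq6.93y^{9/4}$; the logarithm of the quotient is concave in $\ln y$ and is largest near $y=0.066$.

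Fix an interval $[x_1,x_2]\subset[7,13]$, and let $\nu_1$ be the bound for $\nu$ that \eqref{kup} gives at $x_1$. By \eqref{hn},
\[\frac wa\geq W\Big(1-\frac{0.0253\nu_1}{y}\Big),\qquad W=\min_{[x_1,x_2]}\frac{0.1w}{\nu_1(0.1263-0.00092x)-(x+9.2)/600}.\]
In each case below the minimum is at $x_2$. Put $P=0.9+0.0253\nu_1W$ and $Q=W+0.5+127/A(x_2)$. Maximizing $y^{5/4}(P-Qy)$ over $y>0$, we find
\[x(J-G)\leq6.93\cdot0.2132\,S-6.7839,\qquad S=A(x_2)P^{9/4}Q^{-5/4}.\]
The right side is negative if $S\leq4.58$. The values are:
\[
\begin{array}{c|cccccccc}
x_1&7&8&9&10&11&11.5&12&12.5\\
x_2&8&9&10&11&11.5&12&12.5&13\\\hline
\nu_1&1.2&0.882&0.731&0.636&0.567&0.539&0.513&0.490\\
S\leq&4.14&4.20&4.37&4.56&4.28&4.35&4.39&4.42
\end{array}
\]
For $x\leq7$, use instead $a\leq\alpha_m(0)$, so that $w/a\geq0.76$. Then $P=0.9$, $Q\geq4.78$ and $S\leq4.02$.
\end{proof}

\subsection{Proof of Theorem \ref{thmHH}}

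At an equilibrium, put $j_z=\partial_zI\cdot z_\infty'$. Then $j_m=-J$ and $j_h,j_n>0$. A number $s$ with $\operatorname{Re}s\geq0$ is an eigenvalue of the linearization of \eqref{avg} exactly when it is a zero of
\[Y(s)=C_*s+G+\sum_{z=m,h,n}\frac{j_z\lambda_z}{s+\lambda_z}.\]
On that half-plane, $\operatorname{Re}Y\geq G-J>0$ by Proposition \ref{propJG}. So every equilibrium is exponentially stable, and $\bar I'=Y(0)>0$ at every zero of $\bar I$. Since $\bar I(-77)<0<\bar I(50)$, there is exactly one zero.

Choose $T$ and $K$ so that the averaged flow maps each small ball of radius $\delta$ about $X_*$ into the ball of radius $\delta/2$ at time $T$, and stays within $K\delta/2$ until then. By Lemma \ref{lemavg}, for small $\tau$ system \eqref{model} maps the ball into itself and stays within $K\delta$, whatever the initial phase. Iterate, and take $\hat\delta\leq|U_*|/K$. \qed

\subsection{Proof of Proposition \ref{propdeep}}

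Let $\xi=L$ on a fraction $e^{-65.4L/18}$ of the period, and let $\xi$ be constant elsewhere, with $\av\xi=1$. Let $L\to\infty$. At $U=-65.2$ all averaged rates tend to the original ones, so $\bar I(-65.2)\to-0.23\ldots$ At $U=-65.6$ the same is true, except that $b_m\to\infty$. The sodium current then vanishes, and $\bar I(-65.6)\to0.35\ldots$ For large $L$, $\bar I$ therefore has at least three zeros. At one of them $Y(0)=\bar I'\leq0$, so $Y$ has a real zero $s\geq0$. \qed

\section{The TM neuron: Proof of Theorem \ref{thmTM}}\label{secTM}

We assume \eqref{class}, and follow a solution of \eqref{avg} from $\B$, through a spike, and back into the interior of $\B$. Interiors are relative to $\R\times[0,1]^3$. Write $M=m_\infty(U)$, $\lambda=\lambda_m$ and
\[C_*\dot U=I_{Na}-I_K-I_L,\qquad I_{Na}=g(50-U),\quad I_K=kx,\quad I_L=0.1(U+67).\]
The interval $-100\leq U\leq50$ is positively invariant.

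\subsection{Inequalities between the rates}

If a rate $\rho$ is convex between $6U/7$ and $8U/7$, then
\[\rho(U)\leq\av{\rho(\xi U)}\leq\tfrac12\big(\rho(\tfrac67U)+\rho(\tfrac87U)\big).\]
All rates are convex except $\beta_h$, which is convex for $V\leq-27$. This gives $-56.5<U_\theta<-54$ and the following table. Bounds quoted at other voltages are obtained in the same way, or from monotonicity.
\[
\begin{array}{c|cccccc}
U&a&b&a_h\leq&b_h&a_n\geq&b_n\leq\\\hline
-21&[10.562,10.564]&[0.724,0.7605]\\
-28&[8.332,8.338]&[1.544,1.619]\\
-35&[6.133,6.160]&[2.806,2.897]&&[0.671,0.848]\\
-42&[4.041,4.149]&[4.420,4.495]&0.0867&[0.189,0.314]&0.3700&0.3476\\
-49&[2.242,2.514]&[6.236,6.283]&0.1304&[0.048,0.101]&0.2127&0.4157\\
-56&[0.986,1.379]&[8.144,8.168]&0.1966&[0.012,0.0308]&0.1044&0.4975\\
-63&[0.339,0.6724]&[10.087,10.098]&0.2972&[0.002,0.0093]&0.0438&0.5957\\
-70&[0.095,0.282]&[12.042,12.047]&0.4504&[0,0.003]&0.0161&0.7138
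\end{array}
\]
The resulting upper bounds for $a_h/b$ and $b_n/b$ are log-convex in $U$, so
\begin{equation}\label{ratios}
\begin{array}{ll}
a_h\leq0.0375\,b,\quad 4b_n\leq0.267\,b&\text{on }[-70,-49],\\
a_h\leq0.1342\,b,\quad 4b_n\leq0.306\,b&\text{on }[-100,-70].
\end{array}
\end{equation}
Since $\phi(\zeta)\geq\max\{\zeta,0\}$, we have $\lambda\geq7.56$. By log-concavity, for $U<0$,
\begin{equation}\label{kappa}
\kappa\geq\tfrac67\big[(\ln\alpha_m)'(\tfrac67U)-(\ln\beta_m)'(\tfrac87U)\big],
\end{equation}
and $\kappa\leq\frac87(\frac14+\frac1{10})=0.4$ for $U\leq-49$. Put $E=\frac67a-\frac17b=\lambda(M-\frac17)$.

\begin{lemma}\label{lemTM}
For $-100\leq U\leq50$,
\begin{enumerate}[(i)]
\item $a_n/b_n\leq1.75y+0.023$ and $a_n-\frac{24}{76}b_n<\frac7{60}E$;
\item $b_h-\frac{23}{77}a_h<0.06E$ if $U\leq-49$, and $b_h\leq0.385E$ if $U\geq-49$;
\item $\lambda_h,\lambda_n\leq0.135\lambda$ if $U\leq-49$;
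\item $b_h+0.26a_h<3.75a_n$ and $b_h+3.75b_n<3.75a_n+8.7a_h$ if $U\geq U_\theta$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The derivative of $\alpha_n-0.1\alpha_m$ vanishes only at $-62$, where this function has a maximum below $0.0101$. The function is negative for $V\geq-53$, and $\beta_n\geq0.45$ for $V\leq-53$. So $\alpha_n\leq0.1\alpha_m+0.023\beta_n$. The log-concave function $\beta_m/\beta_n$ has its maximum, which is below $17.5$, near $-67$. Average these two inequalities.

(ii) The pointwise form of the first inequality holds on the mesh of $[-72,-42]$, with minimum above $0.004$ and $f''\leq0.002$. For $V\leq-72$ it follows from $\beta_m\leq30\alpha_h$ and $\beta_h\leq0.002\alpha_h$. The second inequality follows from the table on $[-49,-42]$ and $[-42,-35]$. For $U\geq-35$ we have $E\geq0.789a$, and $\beta_h\leq0.096(V+54)\leq0.3\alpha_m$ for $V\geq-40$.

(iii) This follows from the proof of (i), from \eqref{ratios} and from the table.

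(iv) The pointwise forms hold on the mesh of $[-66,-10]$, with minima above $0.02$ and $0.1$, and $f''\leq0.03$. For $V\geq-10$ they follow from $\beta_h<4$.
\end{proof}

\subsection{Leaving the subthreshold region}

By Lemma \ref{lemTM}, for $U\leq-49$,
\begin{equation}\label{gates}
\dot m=E+\lambda(\tfrac17-m),\qquad \dot h>-c_hE-\lambda_h(h-0.77),\qquad \dot n<c_nE+\lambda_n(0.24-n).
\end{equation}

\begin{lemma}\label{lemB}
A solution of \eqref{avg} can leave $\B$ only through $m=1/7$. Every equilibrium with $U<U_\theta$ lies in the interior of $\B$.
\end{lemma}
\begin{proof}
On $\B$ we have $U\leq-49$. By \eqref{gates} and Lemma \ref{lemTM}(iii), the field points strictly inward on the two tilted faces for $h$ and $n$. It also does so at $U=-100$.

On the face $U=-63+98m$ we have $\dot U\leq98\cdot135m^3$. There, convexity gives $a\geq\max\{0.339,15.68m-0.16\}$ and $b\leq10.1-26.7m$. For $m\leq0.03$ it follows that $\dot m>0.025>135m^3$. For $0.03\leq m\leq1/7$,
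\[\dot m-135m^3\geq-0.16+5.74m+11m^2-135m^3,\]
which is concave and positive at both ends. So the field points inward on this face too, and $M>m$ on it. The second claim follows from this last fact and from \eqref{gates} with zero left sides.
\end{proof}

The next lemma is the only place where the hypothesis of Theorem \ref{thmTM}(a) is used. The idea is that $m$ is the fastest gate, so an inward steady current prevents $U$ from attaining a maximum.

\begin{lemma}\label{lemescape}
If $\bar I<0$ on $[-100,U_\theta]$, then no solution of \eqref{avg} stays in $\B$ forever.
\end{lemma}
\begin{proof}
Otherwise $\B$ contains a compact invariant $\omega$-limit set $\Omega$, on which the gates are positive. On $\B$ we have $\dot U\leq55$, so $\dot M/M\leq22$. At a maximum of $M/m$ on $\Omega$, $\lambda(M/m-1)=\dot M/M$. Thus $M/m\leq3.92$ on $\Omega$.

Take a point of $\Omega$ where $U$ is largest. There $\dot U=0$ and $\ddot U\leq0$. If $U\leq U_\theta$, let $(\hat m,\hat h,\hat n)$ be the steady values of the gates at $U$, and let $e=0$. If $U>U_\theta$, let $(\hat m,\hat h,\hat n)=(\frac17,0.77,0.24)$ and $e=E>0$. In both cases $m\leq\hat m\leq M$, $h\geq\hat h$, $n\leq\hat n$, $I(U,\hat m,\hat h,\hat n)<0$, and
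\[\dot m=\lambda(\hat m-m)+e,\qquad \dot h\geq-\lambda_h(h-\hat h)-c_he,\qquad \dot n\leq\lambda_n(\hat n-n)+c_ne.\]
Put $\rho=\hat m/m\leq3.92$. Subtracting $I_{Na}=I_K+I_L$ from $I_{Na}\rho^3\hat h/h>I_K(\hat n/n)^4+I_L$ gives
\[0\leq I_{Na}(1-\hat h/h)+4I_K(\hat n/n-1)<I_{Na}(\rho^3-1).\]
In particular $\rho>1$. Now $C_*\ddot U=I_{Na}(3\dot m/m+\dot h/h)-4I_K\dot n/n$. The terms containing $e$ have a nonnegative sum, because $U>U_\theta$ implies $I_L>1$ and so $I_K/n\leq8I_K^{3/4}\leq8I_{Na}$. By Lemma \ref{lemTM}(iii),
\[C_*\ddot U\geq\lambda I_{Na}\big[3(\rho-1)-0.135(\rho^3-1)\big]>0,\]
a contradiction.
\end{proof}

\subsection{The upstroke and the plateau}

Put $H=100h/k$, so that $g/k=Hm^3$. We have
\begin{equation}\label{Gamma}
\Gamma_k:=-\frac{\dot k}{k}=4\Big(b_n-\frac{a_n}{\nu}\Big),\qquad \Gamma_H:=\frac{\dot H}{H}=a_h\Big(\frac1h-1\Big)-b_h+\Gamma_k .
\end{equation}
For fixed $U$ and $H$, $\Gamma_H$ is a convex function of $1/n$.

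\begin{lemma}\label{lemup}
A solution that leaves $\B$ reaches $U>0$. At a later time $t_4$ it satisfies
\begin{equation}\label{anchor}
U=-35.5,\qquad k\geq4.42,\qquad H\leq1.435,\qquad Hm^3\leq13/17 .
\end{equation}
\end{lemma}
\begin{proof}
At the exit time $t_1$ we have $m=\frac17\leq M$, $h\geq0.77$ and $n\leq0.24$. Let $\theta=\int_{t_1}^tE$. As long as $U\geq U_\theta$, Lemma \ref{lemTM} gives
\begin{equation}\label{theta}
h\geq0.77e^{-0.385\theta},\qquad 1-n\geq0.76e^{-7\theta/60}.
\end{equation}

\emph{Step 1: rise to $U=-21$.} Let $\Delta=m-\frac17$. We claim that $M-\frac17\geq1.4\Delta$ until the time $t_2$ at which $\frac17+1.4\Delta=m_\infty(-21)$. While the claim holds, $d\theta/dm=(M-\frac17)/(M-m)\leq3.5$. So \eqref{theta} holds with $\theta$ replaced by $3.5\Delta$, which gives bounds $g\geq g_0(\Delta)$ and $k\leq k_0(\Delta)$. Where equality holds in the claim, it suffices to show that
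\[v:=g_0(50-U)-k_0x-I_L>D\Delta,\qquad D=\frac{0.56\lambda}{\kappa M(1-M)}.\]
For $U\leq-49$ we have $\Delta\leq0.104$, and
\[v\geq22.22(1+19.65\Delta+118\Delta^2)-13.54(1+6.4\Delta)-1.8>618\Delta .\]
For $0.0858\leq\Delta\leq0.567$, logarithmic differentiation shows that $g_0/\Delta$ and $g_0/k_0$ increase. On each remaining interval of $U$, we may therefore bound $v/\Delta$ by its value at the least $\Delta$ and the largest $U$. With \eqref{kappa} we obtain:
\[
\begin{array}{c|cccc|cc}
U&\Delta\geq&\kappa\geq&\lambda\leq&M(1-M)\geq&D\leq&v/\Delta\geq\\\hline
{[U_\theta,-49]}&0&0.082&9.63&0.122&540&618\\
{[-49,-35]}&0.0858&0.064&9.06&0.193&411&470\\
{[-35,-28]}&0.383&0.080&9.96&0.131&533&1120\\
{[-28,-21]}&0.496&0.095&11.33&0.060&1114&1195
\end{array}
\]
This proves the claim. Immediately after $t_1$ we have $\Delta>0$, and $\dot\Delta\geq0.4\lambda\Delta$, so $t_2$ is finite. At $t_2$,
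\[U\geq-21,\qquad m\geq0.707,\qquad \theta\leq1.983,\qquad h\geq0.358,\qquad n\leq0.397 .\]

\emph{Step 2: overshoot.} Measure time from $t_2$. While $-21\leq U\leq0$ and $t\leq0.055$, we have $m\geq0.9328-0.2258e^{-11.2t}$, $h\geq0.358e^{-4t}$ and $n\leq0.397+1.005t$. The resulting bound for $g$ is log-concave in $t$, and we get $g\geq12.6$ and $k\leq3.37$. Hence $\dot U\geq286-16U$, and $U$ becomes positive before $t=0.05$.

While $U\geq-21$ and $m\leq0.9$, we have $d\theta/dm\leq0.79/(0.9328-m)$, so $\theta\leq3.51$. Then $h\geq0.199$ and $n\leq0.496$, and $\dot U>0$ at $U=-21$. So $m$ reaches $0.9$ before $U$ can fall below $-21$.

\emph{Step 3: return to $U=-24$.} For $U\geq-35.5$,
\begin{equation}\label{355}
a_h\leq0.0595,\qquad b_h\geq0.617,\qquad a_n\geq0.548,\qquad b_n\leq0.2945 .
\end{equation}
If $U$ stayed in this range, then eventually $h<0.09$ and $n>0.65$, which forces $\dot U<-100$. So after $t_2$ there are first times $t_3<t_4$ at which $U=-24$ and $U=-35.5$. At $t_3$ we have $\dot U\leq0$, and $m\geq0.899$ because $m_\infty(-24)>0.899$. Thus
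\begin{equation}\label{fold}
100h\leq1.4136k+0.08 .
\end{equation}

We claim that $h\geq0.77(1-n)^{3.75}$ on $[t_1,t_3]$ as long as $n\leq\frac12$. At equality, a tangent line at $\nu=\frac14$ gives $1/h-1\geq-0.26+8.96\nu$. Then
\[\frac{d}{dt}\big[\ln h-3.75\ln(1-n)\big]\geq a_h(-0.26+8.96\nu)-b_h+3.75(a_n-\nu b_n),\]
which is positive for $0\leq\nu\leq1$ by Lemma \ref{lemTM}(iv). This proves the claim. If $n$ reaches $\frac12$, it does so after $t_2$ and stays above $\frac12$ until $t_3$. The claim and \eqref{fold} are incompatible for $n\leq0.485$. So at $t_3$ we have $n>0.485$, $k>4.42$ and $H\leq1.435$.

For $U\geq-24$ and $h\geq0.39$, we have $\dot h/h\leq-a_n\leq\frac{d}{dt}\ln(1-n)$. This follows from monotonicity of the rates on $[-24,0]$ and on $[0,50]$. Hence $h\leq\max\{0.39,(1-n)/0.603\}$ at $t_3$. Together with $h\leq1.148n^4$, this gives $h\leq0.393$.

\emph{Step 4: from $t_3$ to $t_4$.} By \eqref{355}, the bounds $n\geq0.485$ and $h\leq0.393$ persist. If $H=1.435$, then $n\in[0.485,0.765]$. At the two ends of this interval, \eqref{Gamma} and \eqref{355} give $\Gamma_H<-0.8$ and $\Gamma_H<-0.01$. By convexity, $H\leq1.435$ persists too. Finally, $\dot U\leq0$ at $t_4$ gives $85.5g\leq64.5k+3.15$, so $g/k<13/17$.
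\end{proof}

\subsection{The downstroke}\label{secdown}

We must now show that the potassium conductance lasts long enough to carry the solution well below threshold.

\begin{lemma}\label{lemdown}
A solution satisfying \eqref{anchor} later reaches a state with $U\leq-70$ and $m\leq0.038$.
\end{lemma}
\begin{proof}
Let $\mu$ be the piecewise linear function with values $0.75$, $0.59$, $0.45$, $0.26$, $0.13$, $0.038$ at $U=-35,-42,\dots,-70$, and constant for $U\leq-70$. Put $s=\max\{m,\mu(U)\}$. Define continuous functions $\bar H(s)$ and $\underline k(s)$ by
\[\bar H(1)=\tfrac{13}{17},\qquad \underline k(1)=4.42,\qquad \frac{d\ln\bar H}{d\ln s}=-p_H,\qquad \frac{d\ln\underline k}{d\ln s}=p_k,\]
with the exponents in the table below. Let $\Lambda=-\dot s/s$, using right derivatives. We claim that, until $s=0.038$,
\begin{equation}\label{boxes}
U\leq-35,\qquad H\leq\bar H(s),\qquad k\geq\underline k(s),\qquad \Lambda\geq0.75 .
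\end{equation}
This implies the lemma. The first three inequalities hold at $t_4$. Since $g/k\leq r(s):=s^3\bar H(s)\leq13/17$, we have $\dot U<0$ at $U=-35$. By a first-exit argument, it suffices to bound $\Lambda$ and to verify
\begin{equation}\label{faces}
\Gamma_k<p_k\Lambda\ \text{ when }k=\underline k(s),\qquad \Gamma_H<p_H\Lambda\ \text{ when }H=\bar H(s).
\end{equation}
In each row of the table, $k_1$ and $h_1$ are lower bounds for $\underline k$ and $\bar H\underline k/100$ at the largest $s$. Since $p_H>p_k$, we have $h\geq h_1$ throughout the row whenever $H=\bar H(s)$.
\[
\begin{array}{c|cc|cccc|cc}
s&p_k&p_H&k_1&h_1&\Lambda_U&\chi&\Gamma_k/\Lambda\leq&\Gamma_H/\Lambda\leq\\\hline
{[0.81,1]}&0.32&3&4.42&0.0338&-&0.86&0.311&2.82\\
{[0.75,0.81]}&0.32&1.7&4.13&0.0594&-&0.86&0.311&1.61\\
{[0.59,0.75]}&0.6&1.7&4.03&0.0661&0.76&0.71&0.50&1.68\\
{[0.45,0.59]}&0.6&1.7&3.49&0.086&1.34&0.50&0.57&1.57\\
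{[0.26,0.45]}&0.6&1.7&2.96&0.115&2.81&0.49&0.56&1.58\\
{[0.13,0.26]}&0.6&1.7&2.13&0.212&3.87&0.51&0.57&1.12\\
{[0.038,0.13]}&0.8&1.7&1.40&0.454&3.91&0.35&0.77&1.49
\end{array}
\]
The last two columns give \eqref{faces}. We now derive the last four columns.

\emph{Lower bound for $\Lambda$ when $s=\mu(U)$.} Here $-C_*\dot U\geq\underline k\,\omega+I_L$, where $\omega=x-r(150-x)$. At the six nodes, $\omega$ is at least $6.188$, $11.40$, $15.74$, $25.49$, $28.98$, $28.28$. Differentiation shows that $\omega$ is monotone on each of the first four intervals and concave on the last. On the last interval the leak reduces it by at most $0.3/\underline k\leq0.58$. Since $p_k<1$, the quotient $\underline k/s$ is smallest at the largest value $s_1$ of the row. Hence $\Lambda\geq k_1\mu'\min\omega/s_1\geq\Lambda_U$.

\emph{Lower bound for $\Lambda$ when $s=m$.} Here $\Lambda=b-a(1-s)/s$ with $s\geq\mu(U)$, and $U$ may be anywhere down to $-100$. Between nodes, bound $a$ above by its chord.

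On $[-42,-35]$ and $[-49,-42]$, bound $b$ below by the tangent of $\beta_m$ at the right endpoint, and replace $s$ by $\mu(U)$. The resulting bound for $\Lambda$ is convex and decreasing in $U$. So $\Lambda\geq0.75$ on the first interval and $\Lambda\geq1.53$ on the second. If $s\geq0.75$, then $\Lambda\geq3$ on the second.

On $[-70,-49]$ we have $\Lambda\geq\chi b$. In the first four rows this follows from $y\leq0.404$. In the last three, use $b\geq0.28(|U|-27)$. The linear-fractional bounds for $a/\mu$ and $(1-\mu)/b$ are then largest at nodes.

On $[-100,-70]$ we have $\Lambda\geq\big(1-0.0235(1-s)/s\big)b$.

When $m=\mu(U)$, the smaller of the two lower bounds applies.

\emph{Upper bounds for $\Gamma_k$ and $\Gamma_H$.} If $U\geq-49$, or if $s=\mu(U)$, use the rates at the left endpoint of the interval containing $U$. Note that $1/\nu\geq1.06$ when $k=\underline k$. By convexity in $1/n$, it suffices to consider $k=\underline k$ and $n=1$. On the respective faces in \eqref{faces},
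\[\Gamma_k\leq4(b_n-1.06a_n),\qquad \Gamma_H\leq4b_n-b_h+\max\Big\{a_h\Big(\frac1{h_1}-1\Big)-4.24a_n,\ a_h\Big(\frac{1.25}{\bar H}-1\Big)_+\Big\}.\]
If $s=m$ and $U\leq-49$, use $\Gamma_k\leq4b_n$ and $\Gamma_H\leq a_h/h+4b_n$, together with \eqref{ratios} and $h\geq h_1$.

One refinement is needed. In the first four rows, when $U\leq-70$, we use
\begin{equation}\label{cap}
a_h/h\leq b\max\{1.79/\bar H,\ 0.072/h_1\}.
\end{equation}
If $k\geq7.5$, this follows from \eqref{ratios}. If $k\leq7.5$, consider the time interval since $U$ last equaled $-70$. On it $m\geq0.45$ and $\dot m/m\leq-0.971b$, so $\int b\leq0.823$. The interval therefore has length at most $0.0684$, and $k\leq9.65$ on it. Since $\dot x/x\geq-\frac76k$, we get $U\geq-86.2$. There $a_h\leq0.072b$, which proves \eqref{cap}.

Dividing these bounds by those for $\Lambda$, and taking the maximum over the intervals of $U$, gives the last two columns of the table.
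\end{proof}

\subsection{Recovery}

\begin{lemma}\label{lemrec}
A solution with $U\leq-70$ and $m\leq0.038$ later enters the interior of $\B$.
\end{lemma}
\begin{proof}
If $U$ stays below $-63$, then eventually $m<0.07$, $h>0.9$ and $n<0.2$, and we are done. Otherwise, consider the first time at which $U=-63$. Up to that time $m\leq0.0625$, and $m\leq0.0386$ until $U$ first reaches $-66.5$. The inequality $\dot U\geq0$ at $U=-63$ gives $n<0.17$. It remains to show that $h>0.78$ at that time.

If not, then $h\leq0.78$ throughout. During the first passage through $[-70,-66.5]$,
\[\dot h\geq0.94\,\alpha_h(U)(1-h),\qquad \dot U\leq\tfrac76(0.539-I_L),\qquad \frac{\alpha_h(U)}{0.539-I_L}\geq0.463 .\]
During the passage through $[-66.5,-63]$, we have $\dot h\geq0.87\,\alpha_h(-63)(1-h)$ and $\dot U\leq\frac76\cdot2.22$. Consequently
\[-\ln(1-h)\geq\tfrac67\cdot3.5\,(0.94\cdot0.463+0.87\cdot0.118)>1.6,\]
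which gives $h>0.79$, a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{thmTM}}

(a) By Lemmas \ref{lemB}--\ref{lemrec}, each solution of \eqref{avg} starting in $\B$ visits in turn three open sets: $\{U>0\}$, $\{U<-69\}$ and the interior of $\B$. By continuous dependence and Lemma \ref{lemavg}, solutions of \eqref{model} from nearby states do the same after the same elapsed times, for small $\tau$ and any initial phase. Cover the compact set $\B$ by finitely many such neighborhoods. We obtain $\hat\tau$ and $0<T_1\leq T_2$ such that, for $\tau\leq\hat\tau$, every solution of \eqref{model} in $\B$ makes both visits and returns to $\B$ after a time in $[T_1,T_2]$. Iterate, and take $T=2T_2$.

(b) Choose $U_0<U_\theta$ with $\bar I(U_0)>0$, and note that $\bar I(-100)<0$. Let $F$ be the field of \eqref{avg} on $(-100,U_0)\times(0,1)^3$. Interpolating its first component linearly to $-\bar I(U)$ does not change its zeros, so its Brouwer degree is $\pm1$. The period map of \eqref{model} is $X+\tau F(X)+O(\tau^2)$. It therefore has a fixed point in this box for small $\tau$. As $\tau\to0$, the corresponding periodic orbits approach the zeros of $F$ in the box. These lie in the interior of $\B$ by Lemma \ref{lemB}. \qed

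\subsection{Proof of Corollary \ref{cor}}

For $U\leq-63$ we have $\xi U\leq-54$, where $\alpha_m'''\geq0$. So the quadratic in $\xi$ that is tangent to $\alpha_m(\xi U)$ at an interior point and meets it at $\xi=8/7$ lies below it. The one that meets it at $\xi=6/7$ lies above it. Both are convex.

Suppose $\sigma\leq0.04$. At $U=-65$, the upper quadratic tangent at $\xi=1$ gives $a\leq0.272$. The steady sodium current is then below $0.18$, while $I_L=0.2$. So $\bar I(-65)>0$.

Suppose $\sigma\geq0.1$, and evaluate all gates at their steady values. The lower quadratic tangent at $\xi=0.93$ gives $a\geq0.67\alpha_m(0.93U)$ for $U\leq-63$. By Lemma \ref{lemTM}(i),
\[n\leq\frac{0.023+1.727m}{1.023+0.727m},\]
and the right side is at most $1.031m^{3/4}$ for $0.022\leq m\leq\frac17$. Indeed, after clearing the denominator, the difference is concave and positive at both ends. For such $m$,
\[I_{Na}-I_K\geq m^3\big[100h(50-U)-90.4x\big].\]
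For $U\leq-63$, $U\leq-56$ and $U\leq U_\theta$, we have $h\geq0.965$, $0.852$ and $0.77$, respectively. The bracket then exceeds $7500$, $5050$ and $3800$. We check that $\bar I<0$ on four ranges of $U\leq U_\theta$.
\begin{itemize}
\item On $[-67,-63]$, $b\leq10.66e^{-(U+65)/38}$, so $m$ has a log-concave lower bound. Its endpoint values give $m\geq0.022$ and $m^3\geq2.97\cdot10^{-5}e^{(U+65)/2}$. Hence $I_{Na}-I_K>0.2e^{(U+65)/2}\geq I_L$.
\item On $[-63,-56]$, \eqref{kappa} gives $\kappa\geq0.1$, so $m^3\geq8.11\cdot10^{-5}e^{(U+63)/4}$. Hence $I_{Na}-I_K>0.4e^{(U+63)/4}\geq I_L$.
\item For $U\geq-56$, $m\geq0.107$ and $I_{Na}-I_K>4>I_L$.
\item For $U<-67$ the leak is inward, so we may assume $m<0.022$. Then $I_K\leq0.032$. This is less than $-I_L$ if $U\leq-67.4$. Otherwise $m\geq0.02$ and $I_{Na}\geq0.09$. \qed
\end{itemize}

\section{Conclusions}

Whether a rapidly oscillating capacitance excites a neuron depends on its gating kinetics. In the HH model the rest state survives every waveform with $C\geq C_*/3$, which answers the question raised in \cite{CMP}. In the TM model, within the class \eqref{class}, the sign of one scalar quantity separates tonic firing from the existence of a silent state, and a root mean square modulation of $10\%$ is enough for firing. The waiting period between capacitance changes found in the FHN model is therefore not a general requirement for excitation. A natural next step is to let the capacitance depend on the charge, as it does in cavitation models.

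\appendix
\section{Model equations}\label{app}

The units are mV, ms, $\mu$F/cm$^2$ and mS/cm$^2$. Recall that $\phi(\zeta)=\zeta/(1-e^{-\zeta})$. The HH model is the one used in \cite{CMP}. The TM model has the rates and constants of \cite{EK}, with all three gates kept dynamic.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|c}
&\text{HH}&\text{TM}\\\hline
g_{Na},\,g_K,\,g_L&120,\ 36,\ 0.3&100,\ 80,\ 0.1\\
E_K,\,E_L&-77,\ -54.387&-100,\ -67\\
\alpha_m&\phi((V+40)/10)&1.28\,\phi((V+54)/4)\\
\beta_m&4e^{-(V+65)/18}&1.4\,\phi(-(V+27)/5)\\
\alpha_h&0.07e^{-(V+65)/20}&0.128e^{-(V+50)/18}\\
\beta_h&1/(1+e^{-(V+35)/10})&4/(1+e^{-(V+27)/5})\\
\alpha_n&0.1\,\phi((V+55)/10)&0.16\,\phi((V+52)/5)\\
\beta_n&0.125e^{-(V+65)/80}&0.5e^{-(V+57)/40}
\end{array}
\]

\end{document}
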